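# A Short Proof that Node Splitting Gives the Stronger LP Bound for Two Level Network Design with Transition Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** In the two level network design problem with transition facilities (TLNDF), customers are connected to a root by two cable technologies, and a facility is paid for wherever the technology changes. Gollowitzer, Gouveia and Ljubić modeled the problem by directed cuts in a split graph. They stated that the LP relaxation of this model projects into that of their strongest model with coupling constraints.

We give a short proof of this dominance from three cut identities and submodularity. The statement needs a correction: the inclusion holds when there are no Steiner nodes, but can fail otherwise. We prove that in every instance it holds for all points at which no variable of a secondary arc entering a Steiner node can be decreased. Hence, for nonnegative costs, the LP bound of the split graph model is never the weaker one. We also show that it can be larger by an arbitrary factor.

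## 1 Introduction

Access networks often combine optical fiber with copper. Some customers require fiber all the way to the central office, while others may be reached by copper from a facility that converts the signal. An integer programming model for such a network has to link the cable variables to the facility variables. Gollowitzer, Gouveia and Ljubić [5] compare two ways of doing so. The model $TLNDF^+_{x1-z}$ uses coupling constraints in the original graph. The model $SA$ splits each node into two copies and uses connectivity cuts. Their main result, Theorem 1 of [5], says that the LP relaxation of $SA$ projects into that of $TLNDF^+_{x1-z}$.

The proof in [5] first eliminates one class of cuts by a case analysis. It then projects the remaining cuts to a general family of inequalities and identifies four subfamilies. The last identification covers the coupling constraints at secondary customers, but not those at Steiner nodes. For these the asserted inclusion is false (Observation 1), so no proof can establish it literally.

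We prove all the other implications asserted by the theorem, for every feasible point. We prove the constraints at Steiner nodes after removing excess from the secondary arcs entering these nodes, which does not increase the cost. The comparison of LP bounds therefore holds for all instances.

Our proof needs neither the elimination of cuts nor the general family, and it uses no flows or duality. Three of the four families are values of explicit cuts, essentially those chosen in [5]. The fourth follows, for customers and Steiner nodes together, from one fact: intersecting a set with a tight set does not increase its cut value. We also prove the strict dominance announced in [5], for which no separating instance is given there.

### 1.1 Problem Definition

**Definition 1 (TLNDF).** An instance consists of a simple undirected graph $G=(V,E)$, a root $r$, and a partition of $V\setminus\{r\}$ into *primary customers* $P$, *secondary customers* $S$ and *Steiner nodes* $N$. An edge $e$ may be built as a primary edge at cost $c^1_e$ or as a secondary edge at cost $c^2_e$, where $c^1_e\ge c^2_e\ge0$. A facility at node $i$ costs $f_i\ge 0$. The task is to find a cheapest tree that contains $r$ and all customers, joins $P$ to $r$ by primary edges, and has a facility at each node where a secondary subtree starts.

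#### Literature Review

Two level network design goes back to Current et al. [2], Duin and Volgenant [3] and Balakrishnan et al. [1]. The models considered here are those of [5]. A journal article by the same authors [6] develops the split graph approach further. We know it only from its abstract, and our remarks on the original statement and proof refer to [5].

The idea behind our treatment of the coupling constraints is due to Goemans and Myung [4]. By uncrossing with tight cuts, they showed that for minimal solutions of the directed cut relaxation of the Steiner tree problem, a set avoiding the root has cut value at least the in-degree of any of its nodes. Closely related are a theorem of Lovász [8] on subgraphs that preserve rooted connectivities and its fractional version by Joó [7]. We arrange the uncrossing as a direct computation and observe that it also covers secondary customers. None of these results is assumed below.

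## 2 MIP Formulation in the Original Graph

#### Directed Graphs

Let $A$ contain both orientations of every edge, except for arcs entering $r$. Arcs inherit the costs of their edges. The variables $x^1_{ij}$, $x^2_{ij}$ and $z_i$ stand for primary arcs, secondary arcs and facilities, with $x^2_{ij}=0$ for $j\in P$. We consider only LP relaxations, so all variables range over $[0,1]$. The set of arcs entering a node set $W$ is $\delta^-(W)$, and a vector applied to a set denotes the sum of its entries on that set.

#### Connectivity and Coupling Constraints

The model $TLNDF^+_{x1-z}$ minimizes $c^1x^1+c^2x^2+fz$ subject to

$$(x^1+x^2)(\delta^-(i))\le 1\qquad i\in V,\tag{1}$$

$$x^1(\delta^-(W))\ge 1\qquad W\subseteq V\setminus\{r\},\ W\cap P\ne\emptyset,\tag{x1}$$

$$(x^1+x^2)(\delta^-(W))\ge 1\qquad W\subseteq V\setminus\{r\},\ W\cap S\ne\emptyset,\tag{x12}$$

$$x^1(\delta^-(W))+z(V\setminus W)\ge 1\qquad W\subseteq V\setminus\{r\},\ W\cap S\ne\emptyset,\tag{x1-z}$$

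$$z(W\setminus\{k\})+x^2(\delta^-(W))\ge x^2(\delta^-(k))\qquad k\in S\cup N,\ k\in W\subseteq V.\tag{x2-z}$$

The set $W$ in (x2-z) is called $W_k$ in [5], and it may contain the root. The case $|W|=2$ gives the basic coupling constraints of [5]. We write $\mathscr P^+$ for the polytope of this model and $\upsilon_{LP}(\cdot)$ for the LP value of a model.

## 3 The Node-Splitting Model

The split graph $G_{NS}$ has two copies $i'$ and $i''$ of every $i\in V$, and a third copy $\hat s$ of every $s\in S$. For a node set $W$, we write $W'$ and $W''$ for the corresponding sets of copies. Each arc $a$ has a variable $X_a\in[0,1]$. The table lists the arcs and defines the projection $\pi(X)=(x^1,x^2,z)$.

| Arc | Range | Cost | Projects to |
|---|---|---|---|
| $i'j'$ | $ij\in A$ | $c^1_{ij}$ | $x^1_{ij}$ |
| $i''j''$ | $ij\in A,\ j\notin P$ | $c^2_{ij}$ | $x^2_{ij}$ |
| $i'i''$ | $i\in V$ | $f_i$ | $z_i$ |
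| $s'\hat s,\ s''\hat s$ | $s\in S$ | $0$ | (dropped) |

The *terminals* are the nodes $p'$ for $p\in P$ and $\hat s$ for $s\in S$. A *terminal set* is a node set of $G_{NS}$ that contains a terminal and avoids $r'$. Put $d(U)=X(\delta^-(U))$. The polytope $\mathscr P_{SA}$ of the model $SA$ consists of all $X$ such that $\pi(X)$ satisfies (1) and

$$d(U)\ge 1\qquad\text{for every terminal set }U.\tag{2}$$

The objective is the total arc cost, so $X$ and $\pi(X)$ have the same cost. A terminal set $T$ is *tight* if $d(T)=1$.

Theorem 1 of [5] asserts that $\pi(\mathscr P_{SA})\subseteq\mathscr P^+$.

**Observation 1.** *This inclusion can fail when $N\neq\emptyset$.*

*Proof.* Let $G$ be the path $r,s,k$, with $S=\{s\}$ and $N=\{k\}$. Set $X=1$ on $r's'$, $s'\hat s$ and $s''k''$, and $X=0$ elsewhere. Then (1) holds, and the path $r',s',\hat s$ gives (2). But (x2-z) for $k$ and $W=\{s,k\}$ reads $0\ge1$. □

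The violation comes from the useless arc $s''k''$. Call $X\in\mathscr P_{SA}$ *reduced* if no single variable $X_{j''k''}$ with $k\in N$ can be decreased without leaving $\mathscr P_{SA}$. Only (2) can prevent the decrease of a positive variable. Thus $X$ is reduced exactly when each such arc with positive value enters a tight set.

**Theorem 1.** *For every $X\in\mathscr P_{SA}$, the point $\pi(X)$ satisfies (1), (x1), (x12), (x1-z), and (x2-z) for all $k\in S$. If $X$ is reduced, then $\pi(X)$ also satisfies (x2-z) for all $k\in N$, and so $\pi(X)\in\mathscr P^+$.*

The proof uses one standard fact about cuts.

**Lemma 1.** *Let $X\in\mathscr P_{SA}$. If $T$ is tight and $r'\notin U$, then $d(U\cap T)\le d(U)$.*

*Proof.* An arc entering $U\cap T$ or $U\cup T$ enters $U$ or $T$, and an arc entering both of the former enters both of the latter. Hence
$$d(U\cap T)+d(U\cup T)\le d(U)+d(T).$$
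As $U\cup T$ is a terminal set, $d(U\cup T)\ge1=d(T)$. □

*Proof of Theorem 1.* Constraints (1) are part of $SA$. For $W\subseteq V\setminus\{r\}$ and, in the last two lines, $s\in W\cap S$, listing the entering arcs gives

$$\begin{aligned}
d(W')&=x^1(\delta^-(W)),\\
d(W'\cup W''\cup\{\hat s\})&=(x^1+x^2)(\delta^-(W)),\\
d(W'\cup V''\cup\{\hat s\})&=x^1(\delta^-(W))+z(V\setminus W).
\end{aligned}$$

So (x1), (x12) and (x1-z) are instances of (2).

For (x2-z), let $k\in W\subseteq V$. Every arc $j''k''$ with positive value enters a tight set $T_j$. If $k\in S$, take $T_j=\{k',k'',\hat k\}$, which is tight by (1) and (2). If $k\in N$, such a set exists because $X$ is reduced.

Let $U$ be the intersection of $W''$ with all these sets $T_j$. It contains $k''$, but neither $k'$ nor any $j''$ with $x^2_{jk}>0$. So every arc with head $k''$ and positive value enters $U$. Applying Lemma 1 once for each $T_j$, we get

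$$z_k+x^2(\delta^-(k))\;\le\; d(U)\;\le\; d(W'')\;=\;z(W)+x^2(\delta^-(W)).$$

Subtracting $z_k$ gives (x2-z). □

**Corollary 1.**

i) *If $N=\emptyset$, then $\pi(\mathscr P_{SA})\subseteq\mathscr P^+$.*

ii) *In every instance, each $X\in\mathscr P_{SA}$ can be turned into a point $Y\in\mathscr P_{SA}$ with $\pi(Y)\in\mathscr P^+$ by decreasing only variables $X_{j''k''}$ with $k\in N$. In particular,*
$$\upsilon_{LP}(SA)\ge\upsilon_{LP}(TLNDF^+_{x1-z}).$$

iii) *If $c^2_e>0$ for all edges incident with Steiner nodes, then every LP-optimal solution of $SA$ projects into $\mathscr P^+$.*

*Proof.* In i) every point is reduced, and in iii) every optimal point is reduced. For ii), decrease these variables one after another, each as far as $\mathscr P_{SA}$ allows. Tight sets stay tight, so the final point $Y$ is reduced. Since costs are nonnegative, $Y$ costs no more than $X$. □

Part iii) needs its assumption: when all costs are zero, the point in Observation 1 is optimal.

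#### Generalized Cut Set Constraints

The dominance is also expressed in [5] through the inequalities

$$x^1(\delta^-(W_1))+x^2(\delta^-(W_2))+z(W_2\setminus W_1)\ge1,\tag{x12-z}$$

where $W_1\subseteq V\setminus\{r\}$ and $W_2\subseteq V$ satisfy $W_1\cap P\ne\emptyset$ or $W_1\cap W_2\cap S\neq\emptyset$. The next lemma, which was not needed above, translates our results into this form.

**Lemma 2.** *The polytope $\pi(\mathscr P_{SA})$ is described by the variable bounds, (1) and (x12-z).*

*Proof.* The left side of (x12-z) equals $d(U)$ for the terminal set $U=W_1'\cup W_2''\cup\{\hat s: s\in W_1\cap W_2\cap S\}$. So (x12-z) is valid.

Conversely, lift a point satisfying the listed constraints by giving value 1 to all arcs $s'\hat s$ and $s''\hat s$. A terminal set entered by one of these arcs satisfies (2). For any other terminal set $U$, the sets $W_1=\{i:i'\in U\}$ and $W_2=\{i:i''\in U\}$ are admissible in (x12-z), and the left side equals $d(U)$. □

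## 4 Strict Dominance

**Theorem 2.** *For every integer $m\ge2$ there is an instance with $m+2$ nodes and no Steiner nodes such that $\upsilon_{LP}(SA)=1$ and $\upsilon_{LP}(TLNDF^+_{x1-z})\le 1/m$. In particular, the inclusion in Corollary 1 i) can be strict.*

*Proof.* Take a complete graph on $S\cup\{r\}$ with $|S|=m$, and add one primary customer $p$ adjacent only to $r$. Let $f_r=1$, let $c^1_{rs}=1$ for $s\in S$, and let all other costs be zero.

The terminal set consisting of $r''$ and all copies of nodes of $S$ is entered only by $r'r''$ and the arcs $r's'$ for $s\in S$. Each of these costs 1, so $\upsilon_{LP}(SA)\ge1$. The arcs $r'p'$, $r'r''$, $r''s''$ and $s''\hat s$, for $s\in S$, form a solution of cost 1.

Now set $x^1_{rp}=z_p=1$, $z_i=1/m$ for $i\in S\cup\{r\}$, and $x^2_{ij}=1/m$ for all arcs with $j\in S$. Set all other variables to zero. This point costs $1/m$, and it lies in $\mathscr P^+$:

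- Each node of $S$ has $m$ entering arcs and $p$ has one, so (1) holds.
- The arc $rp$ gives (x1).
- If $r\notin W$ and $|W\cap S|=w\ge1$, then $x^2(\delta^-(W))=w(m+1-w)/m\ge1$. This gives (x12).
- The left side of (x1-z) contains $x^1_{rp}$ if $p\in W$, and $z_p$ otherwise.
- In (x2-z), an arc $jk$ with $j\notin W$ is counted in $x^2(\delta^-(W))$, and an arc $jk$ with $j\in W$ has $x^2_{jk}\le z_j$. □

## 5 Conclusions

For nonnegative costs, the LP bound of the node-splitting model is at least that of $TLNDF^+_{x1-z}$, and the ratio between the two is unbounded. The inclusion of polytopes stated in [5] is true without Steiner nodes. With Steiner nodes it can fail, but only in the constraints (x2-z) at those nodes, and only at points that are not reduced. The whole comparison follows from three explicit cuts and Lemma 1.

## References

[1] A. Balakrishnan, T. L. Magnanti, and P. Mirchandani. Modeling and heuristic worst-case performance analysis of the two-level network design problem. *Management Science*, 40(7):846–867, 1994.

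[2] J. R. Current, C. S. ReVelle, and J. L. Cohon. The hierarchical network design problem. *European Journal of Operational Research*, 27(1):57–66, 1986.

[3] C. Duin and T. Volgenant. The multi-weighted Steiner tree problem. *Annals of Operations Research*, 33(6):451–469, 1991.

[4] M. X. Goemans and Y.-S. Myung. A catalog of Steiner tree formulations. *Networks*, 23(1):19–28, 1993.

[5] S. Gollowitzer, L. Gouveia, and I. Ljubić. A node splitting technique for two level network design problems with transition nodes. In *Network Optimization (INOC 2011)*, Lecture Notes in Computer Science 6701. Springer, 2011.

[6] S. Gollowitzer, L. Gouveia, and I. Ljubić. Enhanced formulations and branch-and-cut for the two level network design problem with transition facilities. *European Journal of Operational Research*, 225(2):211–222, 2013.

[7] A. Joó. Greedoids from flames. arXiv:2008.09107, 2020.

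[8] L. Lovász. Connectivity in digraphs. *Journal of Combinatorial Theory, Series B*, 15:174–177, 1973.
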